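\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\var}{\mathit{var}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Tractable Max-CSPs without Decompositions:\\
Point-Width and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Minimizing the number of violated constraints (Max-CSP) is NP-hard even on
acyclic hypergraphs. For constraints given as lists of allowed tuples, the
problem is known to be tractable if the incidence graph has bounded treewidth
and, more generally, if a point decomposition of bounded width and polynomial
size is supplied with the instance. We show that bounded point-width alone
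suffices: no decomposition has to be supplied, and its size plays no role. We
also obtain polynomial time for hypergraphs of bounded $\beta$-hyperorder
width, with no order supplied, and for hypergraphs whose $\beta$-cycles have
bounded length. Both conditions are met by a class of unbounded point-width.
All these results come from one algorithm, whose exponent depends on the
assumed bound. It also handles weighted constraints, and it solves weighted
CSPs of bounded generalized hypertree width.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Constraint Satisfaction Problem (CSP) consists of variables
and constraints. Each constraint lists the tuples of values that it allows on
some set of variables, its \emph{scope}. In applications, it often happens
that some allowed tuples are cheaper than others, or that the constraints
cannot all be met. One then looks for an assignment of minimum cost.

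\begin{example}
The sessions of a meeting have to be assigned to time slots. Every participant
names some sessions and lists the schedules for them that he or she would
accept. If everybody must be satisfied and each listed schedule has a price,
we have a \emph{weighted CSP}. If we want to disappoint as few participants as
possible, we have a \emph{Max-CSP}. In both cases, scopes may be arbitrarily
large.\hfill$\lhd$
\end{example}

Both problems are NP-hard, and we are interested in properties of the
hypergraph of scopes that make them tractable. Gottlob, Greco, and
Scarcello~\cite{GGS09} proved that weighted CSPs can be solved in polynomial
time along a generalized hypertree decomposition of bounded width. They also
showed that Max-CSP is NP-hard on acyclic hypergraphs, and that it is
tractable if the incidence graph has bounded treewidth.

The last result was later extended to incidence graphs of bounded MIM-width,
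given with a decomposition~\cite{STV15}, and $\beta$-acyclic hypergraphs were
found to be tractable as well~\cite{BCM15} (see~\cite{CRZ20} for the
adaptation of both results to Max-CSP). Carbonnel, Romero, and
\v{Z}ivn\'y~\cite{CRZ20} unified these cases through \emph{point-width}.
Their theorem is, to our knowledge, the most general structural result
published on polynomial-time solvability of Max-CSP. However, it needs a point
decomposition as part of the input, and the running time depends on the size
of that decomposition. Lanzinger~\cite{Lan20} stresses that no efficient way
of recognizing bounded point-width is known, and already MIM-width is NP-hard
to recognize at a constant bound~\cite{BBD25}. Similarly, the algorithms for
queries with negation that are based on \emph{$\beta$-hyperorder
width}~\cite{CCIS26,FK26} start from a suitable order of the variables.

In this paper we dispense with such additional input, and we enlarge the
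tractable classes. Throughout, constraints list their allowed tuples, and
$\|\I\|$ is the size of the instance $\I$. The results for Max-CSP also hold
with rational weights.

\begin{itemize}
\item[$\blacktriangleright$] Max-CSP is solvable in time $\|\I\|^{\poly(k)}$
on hypergraphs of point-width at most $k$, and on hypergraphs of
$\beta$-hyperorder width at most $k$ (Theorem~\ref{thm:point}). The input
consists of $\I$ and $k$ only. The bound on the width is assumed, and is not
tested.

\item[$\blacktriangleright$] Max-CSP is solvable in time
$\|\I\|^{\poly(\ell)}$ on hypergraphs with no $\beta$-cycle longer than $\ell$
(Theorem~\ref{thm:cycles}). For fixed $\ell$, this generalization of
$\beta$-acyclicity can be tested in polynomial time.

\item[$\blacktriangleright$] There are hypergraphs of $\beta$-hyperorder width
at most $3$, with no $\beta$-cycle longer than $12$, whose point-width is
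unbounded (Theorem~\ref{thm:strict}). Thus, our results cover classes to which
the theorem of~\cite{CRZ20} does not apply, whatever decomposition is
supplied.

\item[$\blacktriangleright$] The tractability results follow from a single
condition, \emph{separability}, which does not ask for any tree or order
common to all subhypergraphs (Theorem~\ref{thm:main}). It allows hard and soft
constraints to be mixed, and it holds for weighted CSPs of bounded generalized
hypertree width. Hence one algorithm covers all the tractable classes
of~\cite{GGS09}, although with larger exponents.
\end{itemize}

The main idea concerns the constraints that an optimal assignment violates.
These may be ignored, but there may be too many of them to guess one by one.
We recognize them instead by their \emph{traces} on a separator: if a scope
meets the separator in a set that cannot be covered by a few satisfied scopes,
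then its constraint is violated.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:widths} reviews the relevant width measures and introduces
separability. The algorithm is presented in Section~\ref{sec:algorithm}, and
the classes above are shown to be separable in Section~\ref{sec:classes}.
Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Instances, Incidence Graphs, and $\beta$-Cycles}\label{sec:prelim}

An \emph{instance} $\I$ consists of a finite set $\Var$ of variables, an
explicitly listed domain $U$, and a hypergraph $\HG$ whose hyperedges are
nonempty and cover $\Var$. Each hyperedge $e$ comes with a list $r_e$ of
tuples over $e$, a \emph{penalty} $p_e\in\mathbb{Q}\cup\{\infty\}$, and a
rational cost $w_e(t)\le p_e$ for each $t\in r_e$. An assignment
$\theta:\Var\to U$ \emph{satisfies} $e$ if its restriction $t$ to $e$ belongs
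to $r_e$. It pays $w_e(t)$ for $e$ in that case, and $p_e$ otherwise. To
\emph{solve} $\I$ is to find an assignment of minimum total cost, or to report
that every assignment has infinite cost. We call $e$ \emph{hard} if
$p_e=\infty$.

Weighted CSPs are the instances in which all hyperedges are hard. They include
the constraint satisfaction optimization problems of~\cite{GGS09}, since the
cost of the value of a variable can be charged to one constraint containing
it. Max-CSPs are obtained with $w_e=0$ and $p_e=1$, and the nonnegative payoff
functions $f_e$ of~\cite{CRZ20} with $w_e=-f_e$ and $p_e=0$. Several
constraints with one scope are merged by adding their costs and their
penalties.

The \emph{incidence graph} $G=\inc(\HG)$ has the variables and the hyperedges
as its \emph{nodes}. Its edges are the pairs $(x,e)$ with $x\in e$, which are
called \emph{points}~\cite{CRZ20}. We identify a set of nodes with the
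subgraph that it induces, and we write $N[Y]$ for the set of nodes that belong
to $Y$ or have a neighbour in $Y$. For a set $X$ of nodes, $\var(X)$ consists
of the variables in $X$ and the variables of the hyperedges in $X$. A
\emph{subhypergraph} is a set $S$ of hyperedges, regarded as a hypergraph on
$\var(S)$.

A \emph{$\beta$-cycle of length $n\ge3$} is an induced cycle of $G$ with $2n$
nodes. Hypergraphs without $\beta$-cycles are
\emph{$\beta$-acyclic}~\cite{Fag83}.

\section{Generalizing $\beta$-Acyclicity}\label{sec:widths}

\subsection{Hypertree and Point Decompositions}

A \emph{tree decomposition} of a hypergraph is a tree whose vertices carry
sets of variables, called bags, such that each hyperedge is contained in a
bag, and the bags containing any given variable form a subtree. The
\emph{generalized hypertree width} $\ghw$ is the least $k$ for which there is
a tree decomposition with every bag covered by at most $k$
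hyperedges~\cite{GLS03}.

In a Max-CSP we do not know in advance which subhypergraph will be satisfied.
It is therefore natural to bound the width of all of them, as
$\beta$-hypertree width does~\cite{GP04}. The next two notions require, in
addition, that the decompositions of the subhypergraphs follow a common
pattern.

The \emph{$\beta$-hyperorder width}~\cite{CCIS26} of $\HG$ is at most $k$ if
the variables can be ordered so that the following holds for every
subhypergraph $S$ and every $x\in\var(S)$. Take $x$ together with all later
variables that can be reached from $x$ by a path of $\inc(S)$ whose inner
variables precede $x$. Then this set is covered by at most $k$ hyperedges
of~$S$.

A \emph{point decomposition}~\cite[Definition~3]{CRZ20} has a rooted tree
whose bags are sets of points. We only need three of its properties. Number
the bags $B_1,B_2,\dots$ so that ancestors come later. For a subhypergraph
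$S$, let $B_i(S)=\{x\mid (x,e)\in B_i\mbox{ for some }e\in S\}$, and say that
the variables of $B_i(S)$ \emph{occur at} $i$. If the width of the
decomposition is at most $k$, then:
\begin{description}
\item[(P1)] For all $i$ and $S$, there is $S'\subseteq S$ with $|S'|\le k$ and
$B_i(S')=B_i(S)$.
\item[(P2)] For each hyperedge, some bag contains all of its points.
\item[(P3)] For each $S$, there is a rooted tree $T_S$ on a set of indices
that includes every $i$ with $B_i(S)\ne\emptyset$. In $T_S$, parents are
larger than their children, and the indices at which any variable of $\var(S)$
occurs form a subtree.
\end{description}
Here (P1) is the definition of the width, (P2) is condition (i) of the cited
definition, and (P3) follows from its conditions (ii) and (iii). The
\emph{point-width} of $\HG$ is the least width of a point decomposition. It is
$1$ for $\beta$-acyclic hypergraphs, and it is bounded whenever the MIM-width
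of the incidence graph is bounded~\cite[Theorems~17 and~20]{CRZ20}. The latter
holds in particular for bounded incidence treewidth~\cite{Vat12}.

\subsection{Separable Instances}

Fix a subhypergraph $S$, to be thought of as the set of satisfied hyperedges.
An \emph{$S$-node} is a variable of $\HG$ or a hyperedge of $S$. For
$W\subseteq\Var$, let $\rho_S(W)$ be the least size of a set $Y$ of $S$-nodes
with $W\subseteq\var(Y)$.

\begin{definition}\em
Let $c\ge1$, and let $X$ be a set of $S$-nodes. The \emph{trace} of a
hyperedge $e$ is $e\cap\var(X)$. The \emph{residual graph} $G_{S,c}(X)$ is
obtained from $G$ by deleting the variables of $\var(X)$ and every hyperedge
$e$ with $\rho_S(e\cap\var(X))>c$.\hfill$\Box$
\end{definition}

We write $G(X)$ when $S$ and $c$ are understood. Note that no hyperedge of $S$
is ever deleted, and that $G(X')\subseteq G(X)$ whenever $X\subseteq X'$.

\begin{example}
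Let $S$ consist of the hyperedges $\{x_i,x_{i+1}\}$ of a long path, and
suppose that every other hyperedge contains $x_1,x_3,\dots,x_{2c+1}$. If $X$
contains these $c+1$ variables, then all the other hyperedges are deleted,
however many they are. One more variable suffices to cut the path at any
desired place.\hfill$\lhd$
\end{example}

Given a nonempty set $A$ of nodes, we call a set of nodes \emph{heavy} if it
contains more than $2|A|/3$ elements of $A$. Any two heavy sets intersect.

\begin{definition}\label{def:sep}\em
The hypergraph $\HG$ has \emph{$(c,q)$-separators for $S$} if, for every
nonempty set $A$ of nodes, there is a set $X$ of at most $q$ $S$-nodes such
that no heavy component of $G_{S,c}(X)$ contains a variable.

Let $k,q\ge1$. An instance is \emph{$(k,q)$-separable} if, for every
subhypergraph $S$ that includes all hard hyperedges, $\ghw(S)\le k$ and $\HG$
has $(2k,q)$-separators for $S$. A hypergraph is $(k,q)$-separable if this
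holds for all its subhypergraphs $S$.\hfill$\Box$
\end{definition}

A weighted CSP with $\ghw(\HG)\le k$ is $(k,k)$-separable. Indeed, only
$S=\HG$ has to be considered. Assign each $a\in A$ to a bag containing
$\var(\{a\})$, and choose a vertex of the decomposition tree whose removal
leaves subtrees that each receive at most half of $A$. The hyperedges covering
its bag form a suitable set $X$.

\section{Optimization over Separable Instances}\label{sec:algorithm}

\subsection{Keeping Separators Small}

If balanced separators are simply applied one after another, then their union
keeps growing. The standard remedy, used for hypertree width by Adler,
Gottlob, and Grohe~\cite{AGG07}, is to choose the next separator so that it
splits the current one. The following lemma shows that this is compatible with
deleting hyperedges by their traces.

\begin{lemma}\label{lem:step}
Suppose that $\HG$ has $(c,q)$-separators for $S$. Let $X$ be a set of at most
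$3q+2$ $S$-nodes, and let $K$ be a component of $G(X)$ that contains a
variable. Then there is a set $X^+\supseteq X$ of at most $4q+3$ $S$-nodes
with the following property. Every component $K'$ of $G(X^+)$ that contains a
variable of $K$ is included in $K$, has fewer variables than $K$, and is a
component of $G(X')$ for some set $X'$ of at most $3q+2$ $S$-nodes.
\end{lemma}
\begin{proof}
Pick a variable $v\in K$, and let $A=X\cup\{v\}$. Let $X_0$ be a separator for
$A$ as in Definition~\ref{def:sep}, and put $X^+=A\cup X_0$. As
$G(X^+)\subseteq G(X)$, we have $K'\subseteq K\setminus\{v\}$. Let $C$ be the
component of $G(X_0)$ that includes $K'$. It is not heavy, so the set
$X'=(A\cap C)\cup X_0$ has at most $(2q+2)+q$ elements.

Both $G(X')$ and $G(X^+)$ are induced subgraphs of $G(X_0)$. Hence it suffices
to show that they contain the same nodes of $C$. Suppose that a variable
$x\in C$ lies in $\var(A)$. Then $x\in A$, or $x$ belongs to a hyperedge of
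$A$. Such a hyperedge is in $S$, so it is not deleted from $G(X_0)$ and lies
in $C$. In both cases $x\in\var(X')$. Thus $\var(X')$ and $\var(X^+)$ contain
the same variables of $C$. Finally, a hyperedge $e\in C$ has all its variables
in $C\cup\var(X_0)$, whence $e\cap\var(X')=e\cap\var(X^+)$. So $e$ is deleted
from both graphs or from neither.\hfill$\Box$
\end{proof}

An algorithm cannot evaluate $\rho_S$, because it does not know $S$. However,
a bounded part of $S$ is enough to cover the traces of all its hyperedges. We
use closure under least common ancestors, a device familiar from
kernelization~\cite{FLMS12}.

\begin{lemma}\label{lem:cover}
Let $\ghw(S)\le k$, where $k\ge1$, and let $X$ be a set of $S$-nodes. There is
a set $Z$ of at most $2k|X|$ $S$-nodes such that, for every $e\in S$, the
trace $e\cap\var(X)$ is covered by at most $2k$ members of $Z$.
\end{lemma}
\begin{proof}
Take a rooted tree decomposition $T$ witnessing $\ghw(S)\le k$, and add a leaf
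with bag $\{x\}$ for every variable $x\notin\var(S)$. Each bag is covered by
at most $k$ $S$-nodes. For each $a\in X$, mark a vertex whose bag contains
$\var(\{a\})$, and close the set of marked vertices under least common
ancestors. The resulting set $M$ has at most $2|X|$ elements, and each
component of $T-M$ has at most two neighbours in $M$. Let $Z$ be the union of
the covers of the bags of $M$.

Let $e\in S$ be contained in the bag of a vertex $p$. If $p\in M$, we are
done. Otherwise, each variable of $e\cap\var(X)$ lies in the bag of $p$ and in
some bag of $M$. It therefore lies in the bag of one of the at most two
neighbours of the component of $T-M$ containing $p$.\hfill$\Box$
\end{proof}

\subsection{Solving an Instance without Decomposing It}

A \emph{view} is a triple $\Gamma=(X,\sigma,Z)$, where $X$ is a set of at most
$4q+3$ nodes, $\sigma$ is an assignment to $\var(X)$ satisfying the hyperedges
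in $X$, and $Z$ is a set of at most $2k(4q+3)$ nodes. Since allowed tuples are
listed, all views can be enumerated in time $\|\I\|^{O(kq)}$. The graph
$G_\Gamma$ is obtained from $G$ by deleting $\var(X)$ and every hyperedge
whose trace on $\var(X)$ cannot be covered by at most $2k$ members of~$Z$.

Let $K$ be a component of $G_\Gamma$, and let $\alpha$ assign values to the
variables in $K$. The \emph{local cost} of $\alpha$ is the amount paid by
$\sigma\cup\alpha$ for the hyperedges in $K$. Fix orders on $\Var$ and on $U$.
We say that $\alpha$ is \emph{better} than $\alpha'$ if it has smaller local
cost, or the same local cost and is lexicographically smaller.

The algorithm in Figure~\ref{fig:alg} keeps one total assignment for each
view. In each round, every view adopts, separately on each of its components,
the best values held by any view. Working with all views at once is in the
spirit of the consistency method of Chen and Dalmau~\cite{CD05} for plain
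CSPs. For optimization, a method of this kind is given in~\cite{GGS18}, with
the size of the objective function as a fixed parameter.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\textwidth}{\small
\textbf{Input}: an instance $\I$ and integers $k,q\ge1$;\\
\textbf{Output}: a solution to $\I$, provided that $\I$ is
$(k,q)$-separable;\\[1mm]
\textbf{for each} view $\Gamma=(X,\sigma,Z)$ \textbf{do}
$\theta_\Gamma:=$ any total assignment extending $\sigma$;\\
\textbf{repeat} $2|\Var|$ \textbf{times}\\
\hspace*{4mm}$\mathit{Pool}:=$ a copy of all the current assignments
$\theta_\Gamma$;\\
\hspace*{4mm}\textbf{for each} view $\Gamma$ and each component $K$ of
$G_\Gamma$ \textbf{do}\\
\hspace*{8mm}restrict the members of $\mathit{Pool}$ to the variables in
$K$;\\
\hspace*{8mm}write the best of these restrictions into $\theta_\Gamma$;\\
let $\theta$ be the assignment of the view
$(\emptyset,\emptyset,\emptyset)$;\\
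\textbf{if} $\theta$ has finite cost \textbf{then return} $\theta$
\textbf{else} report that all costs are infinite.
}}
\caption{\textbf{Algorithm} \textsc{ShareBestValues}.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Given $k$, $q$, and a $(k,q)$-separable instance $\I$, the algorithm of
Figure~\ref{fig:alg} solves $\I$ in time $\|\I\|^{O(kq)}$.
\end{theorem}
\begin{proof}
The time bound follows from the number of views. If all assignments have
infinite cost, the answer is clearly correct. Otherwise, let $\theta^*$ be the
lexicographically first optimal assignment, and let $S$ be the set of
hyperedges that it satisfies. All hard hyperedges are in $S$. Put $c=2k$.

For a set $X$ of at most $4q+3$ $S$-nodes, let $\Gamma(X)$ be the view formed
by $X$, the restriction of $\theta^*$ to $\var(X)$, and a set $Z$ from
Lemma~\ref{lem:cover}. The graph $G_{\Gamma(X)}$ contains all of $S$. Since
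$Z$ consists of $S$-nodes, this graph is an induced subgraph of $G(X)$, and it
has the same variables.

We first show that $\theta^*$ gives the best assignment on each component $K$
of $G_{\Gamma(X)}$. Suppose that $\alpha$ is better, and write $\alpha$ into
$\theta^*$. The hyperedges in other components are unaffected. A hyperedge
missing from $G_{\Gamma(X)}$ is not in $S$, so $\theta^*$ already pays its
penalty, and its cost cannot rise. Thus we obtain a cheaper assignment, or an
optimal one that precedes $\theta^*$, a contradiction. This yields the
following rule.
\begin{quote}
Let $K$ be a component of $G(X)$. If a member of $\mathit{Pool}$ agrees with
$\theta^*$ on the variables in $K$, then so does $\theta_{\Gamma(X)}$ at the
end of that round and of every later round.
\end{quote}

Now let $|X|\le3q+2$, and let $K$ be a component of $G(X)$ with at most $j$
variables. We prove by induction on $j$ that $\theta_{\Gamma(X)}$ agrees with
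$\theta^*$ on $K$ after $2j$ rounds. This is vacuous if $K$ has no variable.
Otherwise, take $X^+$ from Lemma~\ref{lem:step}. For each component $K'$
considered there, $\theta_{\Gamma(X')}$ agrees with $\theta^*$ on $K'$ after
$2j-2$ rounds, by induction. By the rule, $\theta_{\Gamma(X^+)}$ agrees with
$\theta^*$ on all these components one round later. It also agrees with
$\theta^*$ on $\var(X^+)$, and hence on every variable in $K$. A second use of
the rule completes the induction. Taking $X=\emptyset$ shows that the output
is $\theta^*$.\hfill$\Box$
\end{proof}

\section{Classes of Separable Hypergraphs}\label{sec:classes}

It remains to prove that separators exist. None of the objects constructed in
this section has to be computed. For classes closed under subhypergraphs, the
bound on $\ghw$ in Definition~\ref{def:sep} follows from the bound on
separators, as in~\cite{AGG07}.

\begin{lemma}\label{lem:transfer}
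Consider a class of hypergraphs closed under subhypergraphs. Suppose that each
member has $(c,q(c))$-separators for all its subhypergraphs and all $c\ge1$.
Then each member is $(k,q(2k))$-separable, where $k=4q(1)+3$.
\end{lemma}
\begin{proof}
We must show that $\ghw(S)\le k$. Apply Lemma~\ref{lem:step} to the hypergraph
$S$ itself, with $c=1$, so that no hyperedge is ever deleted. Let $X$ and $K$
be as in that lemma. We claim that the hyperedges in $K$ have a tree
decomposition in which all bags have $\rho_S\le k$, and whose root bag
contains all their variables outside $K$. As root bag, take their variables in
$\var(X^+)$. Below it, attach the decompositions of the components $K'$, which
exist by induction on the number of variables. A hyperedge of $K$ that is in
no $K'$ lies within the root bag, so the claim holds. Now take
$X=\emptyset$, and replace each variable used in a cover by a hyperedge of $S$
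containing it.\hfill$\Box$
\end{proof}

\subsection{A Hitting Lemma}

Our tool for finding separators combines the minimax theorem with
$\varepsilon$-nets, following a scheme known from piercing and domination
problems~\cite{AK92,ABKKW06}. We use two classical facts about a finite set
system of VC-dimension at most $D\ge1$. It has at most $(n+1)^D$ different
intersections with any set of $n$ elements~\cite{Sau72}. Moreover, for every
probability distribution on the elements and every $0<\eta\le1/2$, some set of
$O((D/\eta)\log(D/\eta))$ elements, called an \emph{$\eta$-net}, meets all
members of the system that have probability at least $\eta$~\cite{HW87}.

Call $G$ \emph{$d$-thin} if there is no set $Z$ of $d+1$ nodes on one side of
$G$ such that every pair in $Z$ is the exact neighbourhood, within $Z$, of
some node. In a $d$-thin graph, the neighbourhoods of the nodes of either side
have VC-dimension at most $d$.

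A \emph{witness} is a probability distribution on sets of nodes, and the sets
in its support are its \emph{signatures}. We say that $\Sigma$ \emph{reaches}
$\Sigma'$ if some variable that is a node of $\Sigma'$ belongs to $N[\Sigma]$.

\begin{lemma}\label{lem:hit}
Let $G$ be $d$-thin, and consider a finite family of witnesses whose
signatures have at most $m$ nodes. Suppose that, for every mixture of these
witnesses, two independent samples $\Sigma,\Sigma'$ satisfy
$\Pr[\Sigma\mbox{ reaches }\Sigma']\ge\delta>0$. Then, for all $S$ and $c$,
there is a set $X$ of $\poly(d,m,c,1/\delta)$ $S$-nodes such that every
witness has a signature that is not included in $G_{S,c}(X)$.
\end{lemma}
\begin{proof}
For a signature $\Sigma$ and a set $Y$ of at most $cm$ $S$-nodes, let
\[
\Hit(\Sigma,Y)=\{a\mid a\mbox{ is an $S$-node},\
\var(\{a\})\cap\Sigma\ne\emptyset\}
\ \cup\ \bigl((N[\Sigma]\cap\Var)\setminus\var(Y)\bigr).
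\]
Consider the following finite zero-sum game. The first player chooses a
witness $\omega$, together with a set $Y_\Sigma$ of at most $cm$ $S$-nodes for
each of its signatures $\Sigma$. The second player chooses an $S$-node $a$,
and gains $\Pr_{\Sigma\sim\omega}[a\in\Hit(\Sigma,Y_\Sigma)]$.

We claim that the value of the game is at least $\eta=\delta/(2cm)$. A mixed
strategy of the first player induces a distribution on pairs $(\Sigma,Y)$. Let
$(\Sigma,Y)$ and $(\Sigma',Y')$ be independent samples. If, for some $S$-node
$a$, the set $\var(\{a\})$ meets $\Sigma$ with probability at least $\eta$,
then $a$ gains at least $\eta$. Otherwise, $\var(Y)$ meets $\Sigma'$ with
probability at most $cm\eta=\delta/2$. So, with probability at least
$\delta/2$, some variable of $\Sigma'$ lies in $N[\Sigma]\setminus\var(Y)$.
Fix a value of $\Sigma'$ for which this has probability at least $\delta/2$.
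One of its at most $m$ variables then gains at least $\delta/(2m)\ge\eta$,
which proves the claim. By the minimax theorem, some distribution $\lambda$ on
$S$-nodes gains at least $\eta$ against every choice of the first player.

On any $n$ nodes, the closed neighbourhoods of $G$ induce at most
$n+2(n+1)^d$ different sets. The intersection of $\Hit(\Sigma,Y)$ with these
nodes is determined by the intersections of $N[\Sigma\cap\Var]$, $N[\Sigma]$,
and $N[Y]$ with them. Each of these three sets is a union of at most $cm$
closed neighbourhoods, so there are at most $(4(n+1)^d)^{3cm}$ possibilities.
Hence the sets $\Hit(\Sigma,Y)$ have VC-dimension $O(dcm\log(2dcm))$. Let $X$
be an $\eta$-net for them with respect to $\lambda$. It has the required size.

Suppose that all signatures of some witness are included in $G(X)$. For each
of them, say $\Sigma$, we have $\Sigma\cap\var(X)=\emptyset$, and the traces
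of its hyperedges are together covered by a set $Y_\Sigma$ of at most $cm$
$S$-nodes. Thus $X$ is disjoint from $\Hit(\Sigma,Y_\Sigma)$, and this set has
probability less than $\eta$ under $\lambda$. Against this choice of the first
player, $\lambda$ gains less than $\eta$, a contradiction.\hfill$\Box$
\end{proof}

\subsection{Orders on Points}

We now isolate what we need from point decompositions and from variable
orders. Fix a linear order of the points of $\HG$, and a \emph{time} $t$
between $0$ and their number. The first $t$ points are \emph{early}, and the
others are \emph{late}. A \emph{$t$-cluster} is a nonempty connected set of
nodes in which no two nodes are joined by a late point. Let $L_t(P)$ be the
set of nodes that are joined by a late point to some node of $P$.

\begin{definition}\em
The \emph{sweep width} of $\HG$ is the least $k\ge1$ for which the points can
be ordered so that, for all $t$, every $t$-cluster $P$ has a subset $D(P)$ of
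at most $k$ nodes with $L_t(D(P))=L_t(P)$.\hfill$\Box$
\end{definition}

Restricting the order shows that sweep width does not increase when we pass to
a subhypergraph. In the next two lemmas, we fix an order witnessing sweep
width at most $k$.

\begin{lemma}\label{lem:thin}
The graph $G$ is $3k$-thin.
\end{lemma}
\begin{proof}
Suppose that $|Z|=3k+1$ and that, for each pair $\{x,y\}\subseteq Z$, a node
$m_{xy}$ has exactly the neighbours $x$ and $y$ in $Z$. Call the pair
\emph{linked} if both its points at $m_{xy}$ are early. Let $t$ be the first
time at which the graph of linked pairs has a component $C$ with more than $k$
elements. At most one pair becomes linked at a time, so $|C|\le2k$. Choose
$k+1$ disjoint pairs $\{x_i,y_i\}$ with $x_i\in C$ and $y_i\in Z\setminus C$,
and write $m_i=m_{x_iy_i}$. None of these pairs is linked.

Let $P$ consist of $C$, the nodes $m_{xy}$ of the linked pairs in $C$, and
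those $m_i$ that are joined to $x_i$ by an early point. This is a $t$-cluster.
If $m_i\in P$, then $y_i\in L_t(P)$, and its only neighbour in $P$ is $m_i$.
Otherwise $m_i\in L_t(P)$, and its only neighbour in $P$ is $x_i$. Hence
$|D(P)|>k$, a contradiction.\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:enclose}
For all $S$, $c$, $A$, and $t$, there is a set $X_t$ of $\poly(k,c)$ $S$-nodes
with the following property. If a component of $G(X_t)$ includes a heavy
$t$-cluster, then that component is itself a $t$-cluster.
\end{lemma}
\begin{proof}
For each heavy $t$-cluster $P$ and each $a\in L_t(P)$, take the witness whose
only signature is $D(P)\cup\{a\}$. Consider any $k+1$ such pairs $(P_i,a_i)$,
not necessarily distinct. We show that, for some $i\ne j$, a node of the
$i$-th signature is adjacent to a node of the $j$-th.

Suppose first that a late point joins some $b\in P_j$ to $P_i$, where
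$i\ne j$. Then a late point joins $b$ to some $b'\in D(P_i)$. Therefore
$b'\in L_t(P_j)$, and $b'$ has a neighbour in $D(P_j)$. If there is no such
late point, then $P=\bigcup_iP_i$ is a $t$-cluster, because heavy sets
intersect. Every $a_i$ belongs to $L_t(D(P))$. So there are two indices whose
nodes $a_i$ are joined by late points to the same node of $D(P)$. This node
lies in some $P_j$, and one of the two indices, say $i$, differs from $j$.
Then $a_i\in L_t(P_j)$, and $a_i$ has a neighbour in $D(P_j)$.

Thus, among any $k+1$ signatures, one reaches another. By the union bound,
Lemma~\ref{lem:hit} applies with $d=3k$, $m=k+1$, and $\delta=1/(k(k+1))$. It
gives a set $X_t$ such that $G(X_t)$ includes no signature. Let $P$ be a
maximal heavy $t$-cluster within $G(X_t)$. If $P$ had a neighbour
$a\in G(X_t)\setminus P$, then $a\in L_t(P)$ by maximality, and $G(X_t)$ would
include $D(P)\cup\{a\}$. So $P$ is a component.\hfill$\Box$
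\end{proof}

A separator is now obtained from two consecutive times.

\begin{theorem}\label{thm:sweep}
Hypergraphs of sweep width at most $k$ are $(\poly(k),\poly(k))$-separable.
Hence, given $k$, any instance $\I$ with such a hypergraph can be solved in
time $\|\I\|^{\poly(k)}$.
\end{theorem}
\begin{proof}
Fix $S$, $c$, and $A$. Let $t$ be the first time at which $G(X_t)$ has a heavy
component that is a $t$-cluster. If there is no such time, then the set $X_t$
of the last time is a separator, since every connected set is then a cluster.
If $t=0$, the heavy component is a single node. We obtain a separator from
$X_0$ by adding this node if it is a variable.

If $t>0$, let $x$ be the variable of the $t$-th point, and put
$X=X_{t-1}\cup X_t\cup\{x\}$. A heavy component of $G(X)$ would lie in the
heavy component of $G(X_t)$ and avoid $x$. It would therefore be a heavy
$(t-1)$-cluster within $G(X_{t-1})$. By Lemma~\ref{lem:enclose}, this
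contradicts the choice of $t$. So $\HG$ has $(c,\poly(k,c))$-separators for
$S$, and Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main}
apply.\hfill$\Box$
\end{proof}

\subsection{Point-Width and $\beta$-Hyperorder Width}

\begin{lemma}\label{lem:order}
If $\HG$ has $\beta$-hyperorder width at most $k$, then it has sweep width at
most $k+1$.
\end{lemma}
\begin{proof}
Sort the points by their variables. Clusters with one node need no argument,
so let $P$ be a larger $t$-cluster, and let $x^*$ be the variable of the
$t$-th point. No variable in $P$ follows $x^*$, and no variable of a late
point precedes $x^*$. Apply the definition of the width to the hyperedges in
$P$ and the last variable in $P$. We get at most $k$ hyperedges in $P$ that
cover all variables of $L_t(P)$ following $x^*$, and all points of these
variables are late. If $x^*\in P$, the remaining nodes of $L_t(P)$ belong to
$L_t(\{x^*\})$. Otherwise, only $x^*$ itself can remain. In both cases one
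more node of $P$ suffices.\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:point}
If $\HG$ has point-width at most $k$, then it has sweep width at most
$4k^2+6k+1$.
\end{lemma}
\begin{proof}
Take bags satisfying (P1)--(P3). We start with an observation about any
subhypergraph $S'$. Let $x_0,\dots,x_n$ be variables, of which consecutive
ones share a hyperedge of $S'$. Suppose that $x_0$ occurs at $i$ in $T_{S'}$,
that $x_n$ occurs at an index larger than $i$, and that $x_0,\dots,x_{n-1}$ do
not. Then:
\begin{quote}
$(\dagger)$ The largest index at which $x_n$ occurs is an ancestor of $i$, and
$x_n$ occurs along the whole path from $i$ to it.
\end{quote}
Indeed, the subtrees of consecutive variables intersect, by (P2). Those of
$x_0,\dots,x_{n-1}$ avoid the parent of $i$, so by induction they lie in the
subtree rooted at $i$. Hence the subtree of $x_n$ has a vertex there, and
$(\dagger)$ follows.

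Let $\last(x,e)$ be the largest index of a bag containing $(x,e)$. Sort the
points by this value, breaking ties first by a fixed order of the variables
and then arbitrarily. Let $P$ be a $t$-cluster with at least two nodes, and
let $S$ be the set of its hyperedges. Let $(x^*,e^*)$ be the $t$-th point, and
put $i^*=\last(x^*,e^*)$. Let $i\le i^*$ be the largest value of $\last$ on
the points inside $P$. In $T_S$, some variable $x_0\in P$ occurs at $i$, and
no variable in $P$ occurs at a larger index.

\smallskip
\emph{(a) At most $2k+1$ hyperedges in $P$ account for all variables of
$L_t(P)$.}
Let $y\in L_t(P)$ be a variable. If $y$ occurs in $T_S$ at an index larger
than $i^*$, then by $(\dagger)$ it occurs at the first ancestor $j$ of $i$
with $j>i^*$. All points of $B_j$ are late, so (P1) provides $k$ hyperedges
for all such $y$. Otherwise, $y$ has a late point $(y,e)$ with $e\in S$ and
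$\last(y,e)=i^*$. Then $y\in B_{i^*}(S)$, and $y$ equals or follows $x^*$. If
it follows $x^*$, all its points in $B_{i^*}$ are late, and (P1) provides
another $k$ hyperedges for all such $y$. One more hyperedge accounts for
$x^*$.

\smallskip
\emph{(b) Some set $Z$ of at most $2k$ variables in $P$ meets every hyperedge
of $L_t(P)$.}
For a hyperedge $g\in L_t(P)$, define
\begin{align*}
F_g&=\{y\in P\cap g\mid (y,g)\in B_i\},\\
F'_g&=\{y\in P\cap g\cap B_i(S)\mid \last(y,g)>i\}.
\end{align*}
One of these sets is nonempty. Indeed, a late point between $g$ and $P$ has
$\last\ge i$, so $F_g\ne\emptyset$ unless some $y\in P\cap g$ has
$\last(y,g)>i$. In that case, walk within $P$ from $x_0$ until the first such
$y$ is met. By $(\dagger)$, $y\in B_i(S\cup\{g\})$, and so
$y\in F_g\cup F'_g$.

Take a minimal set $\{y_1,\dots,y_n\}$ meeting all nonempty sets $F_g$. By
minimality, there are hyperedges $g_1,\dots,g_n$ such that $y_a\in F_{g_b}$ if
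and only if $a=b$. Applying (P1) to these hyperedges and the index $i$ gives
$n\le k$.

Now choose $y_1,\dots,y_n$ and $g_1,\dots,g_n$ in the same way for the sets
$F'_g$, and put $S'=S\cup\{g_1,\dots,g_n\}$. In $T_{S'}$, each $y_a$ occurs at
$i$ and at a larger index, and hence at the parent $j$ of $i$. If
$(y_a,e)\in B_j$ with $e\in S'$, then $\last(y_a,e)>i$, which forces $e=g_a$.
Again (P1) gives $n\le k$. This proves (b).

\smallskip
Finally, fix $z\in Z$. The hyperedges joined to $z$ by a late point belong to
$L_t(\{z\})$. Let $E_z$ be the set of hyperedges of $L_t(P)$ joined to $z$ by
an early point. Take a minimal set $\{y_1,\dots,y_n\}$ of variables in $P$
with $E_z\subseteq L_t(\{y_1,\dots,y_n\})$. There are $g_1,\dots,g_n\in E_z$
such that a late point joins $y_a$ to $g_b$ if and only if $a=b$. The set
$\{z,g_1,\dots,g_n\}$ is a $t$-cluster, and applying (a) to it gives
$n\le2k+1$. Altogether, $(2k+1)+2k(2k+2)$ nodes suffice for
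$D(P)$.\hfill$\Box$
\end{proof}

Combining the two lemmas with Theorem~\ref{thm:sweep}, we obtain the first
result announced in the introduction.

\begin{theorem}\label{thm:point}
Let $\I$ be an instance, in particular a Max-CSP instance, whose hypergraph
has point-width at most $k$ or $\beta$-hyperorder width at most $k$. Given
only $\I$ and $k$, the instance can be solved in time $\|\I\|^{\poly(k)}$.
\end{theorem}

In particular, no decomposition is needed for classes of bounded incidence
MIM-width.

\subsection{Hypergraphs without Long $\beta$-Cycles}

Let $\ell\ge2$, put $h=2\ell$, and suppose that $\HG$ has no $\beta$-cycle
longer than $\ell$. Then $G$ is $\ell$-thin, since a set violating thinness
would give an induced cycle with $2\ell+2$ nodes. Two sets of nodes
\emph{touch} if they intersect or are joined by a point. If two connected sets
touch and each contains a variable, then one of them reaches the other. We use
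the assumption on $\HG$ in the following form.
\begin{quote}
$(*)$ If $M$ is an induced path with at least $h$ nodes, then every connected
set touching both ends of $M$ touches an inner node of $M$.
\end{quote}
Indeed, otherwise a shortest path through that set between the ends of $M$
would close an induced cycle with more than $h$ nodes. Conversely, such a
cycle violates $(*)$ for a path with exactly $h$ nodes. So the assumption can
be tested in time $\|\I\|^{O(\ell)}$.

A \emph{rooted set} $(C,z)$ is a connected set $C$ of nodes with a variable
$z\in C$. The \emph{depth} of a node is its distance from $z$ within $C$. An
\emph{$r$-branch} is a component of the set of nodes of depth greater than
$r$. For $r>h$, an \emph{exit} of an $r$-branch $K$ is an induced path in $C$
that starts at depth $r-h$, has all its other nodes at depths greater than
$r-h$, and ends in $K$. Its first $h$ nodes form its \emph{window}. They have
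depth less than $r$, so the window does not touch $K$.

\begin{lemma}\label{lem:window}
The windows of any two exits of the same $r$-branch touch.
\end{lemma}
\begin{proof}
Let $O$ be the connected set of nodes of depth less than $r-h$. Let $Q$ be an
exit of $K$, with window $W$. Only the first node of $Q$ touches $O$. Every
connected set $Y$ that touches both $O$ and $Q$ must touch $W$, since
otherwise the set $O\cup Y\cup(Q\setminus W)$ would violate $(*)$ for the path
$W$.

Suppose that the window $W'$ of an exit $Q'$ of $K$ does not touch $W$. Taking
$Y=W'$, we see that $W'$ does not touch $Q$. But then $Q\cup K$ is a connected
set that touches $O$ and $Q'$ and does not touch $W'$. This contradicts the
first paragraph, applied to $Q'$.\hfill$\Box$
\end{proof}

From now on, fix a nonempty set $A$ of nodes. Put $r_0=2h+2$ and $r_1=r_0+h$.

\begin{lemma}\label{lem:centre}
Every connected set $C$ that contains a variable has a root $z$ such that no
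$r_0$-branch of $(C,z)$ is heavy.
\end{lemma}
\begin{proof}
Suppose not, and choose $z$ so that its heavy $r_0$-branch $K$ is as small as
possible. Let $\partial K$ be the set of nodes of $C\setminus K$ that have a
neighbour in $K$. Each $y\in\partial K$ has depth $r_0$. A shortest path from
$z$ to $y$, extended by one step into $K$, ends with an exit whose window lies
within distance $h$ of $y$. By Lemma~\ref{lem:window}, any two nodes of
$\partial K$ are at distance at most $2h+1$ in $C$.

Take adjacent nodes $y\in\partial K$ and $y'\in K$, and let $z'$ be the one
that is a variable. All of $\partial K\cup\{y'\}$ lies within distance $r_0$
of $z'$. The heavy $r_0$-branch of $(C,z')$ avoids these nodes and meets $K$.
So it is a proper subset of $K$, a contradiction.\hfill$\Box$
\end{proof}

Branches that contain much of $A$ will be cut off at their windows. For the
others, we adapt the tripods used by Gartland et al.~\cite{GLPPR21} in their
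quasi-polynomial algorithms for graphs without long induced cycles. In each
rooted set $\omega=(C,z)$, fix a shortest path from $z$ to every node. For a
triple $\bar u=(u_1,u_2,u_3)\in C^3$, call the paths $Q_1,Q_2,Q_3$ to its
entries the \emph{legs}. Let $\Sigma(\omega,\bar u)$ be the set of nodes of
depth at most $r_1+h$ on the legs. It is connected, contains $z$, and has
$O(\ell)$ nodes. The triple is \emph{spread} in $\omega$ if no two of its
entries lie in the same $r_1$-branch.

\begin{lemma}\label{lem:tripod}
If $\bar u$ is spread in both $\omega$ and $\omega'$, then
$\Sigma=\Sigma(\omega,\bar u)$ and $\Sigma'=\Sigma(\omega',\bar u)$ touch.
\end{lemma}
\begin{proof}
We first show that a connected set $Y$ not touching $\Sigma$ touches at most
one leg of $\omega$. Suppose that it touches $Q_1$ and $Q_2$. It does so at
depths greater than $r_1+h$. Let $M$ be the part of $Q_1$ at depths
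$r_1+1,\dots,r_1+h$. Each node of $Q_2$ has depth at most $r_1$ or lies in a
different $r_1$-branch from $M$, so $Q_2$ touches no inner node of $M$. Hence
the connected set $(Q_1\setminus M)\cup Q_2\cup Y$ violates $(*)$.

Now suppose that $\Sigma$ and $\Sigma'$ do not touch. By the above, applied to
$\omega'$, two legs of $\omega'$ do not touch $\Sigma$. Their union is
connected, and it touches two legs of $\omega$ at entries of $\bar u$. This is
a contradiction.\hfill$\Box$
\end{proof}

Put $n=\ell+1$. An $r_1$-branch is \emph{big} if it contains more than
$|A|/(36n)$ nodes of $A$. For $\omega=(C,z)$, let $A(\omega)$ be the set of
nodes of $A\cap C$ that lie in no big branch. We call $\omega$ a \emph{star}
if $A(\omega)$ is heavy. Each star defines a witness, namely the distribution
of $\Sigma(\omega,\bar u)$ for a uniformly random $\bar u\in A(\omega)^3$.

\begin{lemma}\label{lem:stars}
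The witnesses defined by stars satisfy the assumption of Lemma~\ref{lem:hit}
with $\delta=1/(512n^2)$.
\end{lemma}
\begin{proof}
Fix a distribution on stars, and let $\gamma$ be the probability that two
independent samples of the resulting mixture touch. By symmetry, the first
sample reaches the second with probability at least $\gamma/2$.

Draw stars $\omega_1,\dots,\omega_n$ independently, and let
$\omega_{n+1}=\omega_1$. Then draw triples $\bar u_1,\dots,\bar u_n$
independently, with $\bar u_j$ uniform in
$(A(\omega_j)\cap A(\omega_{j+1}))^3$. Consider the cyclic sequence
$Y_1,\dots,Y_{2n}$ given by
\[
\Sigma(\omega_1,\bar u_1),\ \Sigma(\omega_2,\bar u_1),\
\Sigma(\omega_2,\bar u_2),\ \Sigma(\omega_3,\bar u_2),\ \dots,\
\Sigma(\omega_n,\bar u_n),\ \Sigma(\omega_1,\bar u_n).
\]

The set $A(\omega_j)\cap A(\omega_{j+1})$ has more than $|A|/3$ elements. So
two given entries of $\bar u_j$ share an $r_1$-branch of a given one of these
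two stars with probability at most $1/(12n)$. There are $6n$ such events.
Hence, with probability at least $1/2$, every triple is spread in both its
stars. In that case, consecutive sets in the sequence touch, either by
Lemma~\ref{lem:tripod} or because they share a root.

Whenever consecutive sets touch, some two non-consecutive sets touch as well.
Suppose otherwise. Within $Y_1\cup\dots\cup Y_{2n-1}$, take a shortest path
from $Y_1\cap N[Y_{2n}]$ to $Y_{2n-1}\cap N[Y_{2n}]$. It is induced, it has at
least $2n-1\ge h$ nodes, and only its ends touch $Y_{2n}$. This contradicts
$(*)$.

Two non-consecutive sets use different draws of stars and different draws of
triples. Moreover, $A(\omega_j)\cap A(\omega_{j+1})$ contains at least half of
$A(\omega_j)$ and at least half of $A(\omega_{j+1})$. Given the stars, each
value of $\bar u_j$ is therefore at most $8$ times as likely as it is in the
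witness of either star. So two given non-consecutive sets touch with
probability at most $64\gamma$. There are fewer than $2n^2$ such pairs, whence
$1/2\le128n^2\gamma$.\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:cycles}
Let $\ell\ge2$. Hypergraphs with no $\beta$-cycle longer than $\ell$ are
$(\poly(\ell),\poly(\ell))$-separable. Hence any instance $\I$ with such a
hypergraph, in particular any such Max-CSP instance, can be solved in time
$\|\I\|^{\poly(\ell)}$.
\end{theorem}
\begin{proof}
Fix $S$, $c$, and $A$. Apply Lemma~\ref{lem:hit} to the stars, obtaining a set
$X_0$. If no heavy component of $G(X_0)$ contains a variable, then $X_0$ is a
separator. Otherwise, let $C$ be the heavy component, and choose a root $z$ by
Lemma~\ref{lem:centre}. The rooted set $(C,z)$ is not a star, since all its
signatures would be included in $G(X_0)$.

There are fewer than $36n$ big branches $K$ of $(C,z)$. For each of them,
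regard every window of an exit of $K$ as a witness with one signature. By
Lemma~\ref{lem:window}, Lemma~\ref{lem:hit} applies with $\delta=1/2$. It
gives a set $X_K$ such that $G(X_K)$ includes none of these windows. Let $X$
be the union of $X_0$ and all the sets $X_K$. Its size is $\poly(\ell,c)$.

Suppose that $G(X)$ has a heavy component $C'$. Then $C'\subseteq C$. As
$(C,z)$ is not a star, $C'$ meets a big branch $K$. As no $r_0$-branch is
heavy, $C'$ also has nodes of depth at most $r_0=r_1-h$. A shortest path
within $C'$ from these nodes to $K$ is an exit of $K$. Its window is included
in $G(X)\subseteq G(X_K)$, a contradiction. So $X$ is a separator. Since the
class is closed under subhypergraphs, Lemma~\ref{lem:transfer} and
Theorem~\ref{thm:main} complete the proof.\hfill$\Box$
\end{proof}

\subsection{Tractable Classes of Unbounded Point-Width}

We finally show that the above classes are not captured by point
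decompositions. Let $\HG_n$ have the variables $u_i$, $v_j$, $x_{jb}$, and
$y_{jbi}$, for $1\le i\le n$, $1\le j\le n^2$, and $1\le b\le2n$. Its
hyperedges are
\[
e_{jb}=\{v_j,x_{jb}\},\qquad
g_{jbi}=\{x_{jb},y_{jbi},u_1,\dots,u_{i-1}\},\qquad
s_{jbi}=\{y_{jbi},u_i\}.
\]
We call $i$ the \emph{level} of $g_{jbi}$ and of $s_{jbi}$. A path that leaves
$u_i$ either enters a $g$-hyperedge of level greater than $i$, or can only
continue along $s_{jbi},y_{jbi},g_{jbi}$ for some $j$ and $b$. Either way, its
first $g$-hyperedge contains $u_1,\dots,u_{i-1}$.

\begin{theorem}\label{thm:strict}
The hypergraph $\HG_n$ has $\beta$-hyperorder width at most $3$, no
$\beta$-cycle longer than $12$, and point-width at least $n$.
\end{theorem}
\begin{proof}
List the $y$-variables first, then the $x$-variables, then the $v$-variables,
and finally $u_n,\dots,u_1$. Fix a subhypergraph $S$. The set to be covered
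for a $y$-variable lies in its at most two hyperedges in $S$. For an
$x$-variable or a $v$-variable, it is covered by an $e$-hyperedge, a
$g$-hyperedge of largest level, and an $s$-hyperedge of largest level, each
chosen among those reached in $S$ through earlier variables, if any. For
$u_i$, take a hyperedge of $S$ containing it. If any later variable is
reached, the remark above provides a second hyperedge of $S$ that covers all
later variables.

Deleting the $u$-variables from the incidence graph leaves a forest in which
paths have at most $11$ nodes. On an induced cycle, take the variable $u_i$
with the largest index, and follow the cycle to its first $g$-hyperedge. This
hyperedge is adjacent to all other $u$-variables on the cycle, and it is
entered from $u_i$ or from a $y$-variable. So the cycle has at most two
$u$-variables, and at most $24$ nodes.

Suppose that (P1)--(P3) hold with $k<n$. Let $S_i$ consist of all
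$e$-hyperedges and all hyperedges of level $i$. By (P1), each set $B_a(S_i)$
contains at most $2k$ variables other than $u$-variables, and at most $k$
$v$-variables. In $S_i$, the variables $v_j$ and $u_i$ are joined by $2n>2k$
paths with disjoint sets $\{x_{jb},y_{jbi}\}$ of inner variables. Their
subtrees in $T_{S_i}$ must therefore intersect, as otherwise a single set
$B_a(S_i)$ would contain an inner variable of each path. Hence the root of one
of the two subtrees lies in the other.

Let $a_j$ be the largest index of a bag containing a point of $v_j$. This is
the root of the subtree of $v_j$ in every $T_{S_i}$. The root of the subtree
of $u_i$ lies in the subtrees of at most $k$ variables $v_j$. So, for each
$i$, we have $u_i\in B_{a_j}(S_i)$ for all but at most $k$ values of $j$.
Since $kn<n^2$, one value of $j$ works for all $i$. In $S_i$, only
$s$-hyperedges contain $u_i$. Thus there are $s$-hyperedges $s_1,\dots,s_n$
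with $(u_i,s_i)\in B_{a_j}$ for all $i$. Each of them contains only one
$u$-variable, so (P1) gives $n\le k$, a contradiction.\hfill$\Box$
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that Max-CSP is solvable in polynomial time, from the instance
alone, on every class of hypergraphs of bounded point-width, of bounded
$\beta$-hyperorder width, or with $\beta$-cycles of bounded length. This
extends the tractability result of~\cite{GGS09} for bounded incidence
treewidth and the one of~\cite{CRZ20} for supplied point decompositions.

The gain is in the classes covered and in the input required. Our exponents
are large, and the earlier algorithms remain preferable when a small
decomposition is at hand. The method also relies on listed tuples being no
more expensive than unlisted ones, so it does not cover constraints specified
by their forbidden tuples, such as long clauses. Finally, on an instance that
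is not $(k,q)$-separable, the algorithm may give a wrong answer without
noticing. We leave open whether optimality can be certified in polynomial
time, and whether the optimal assignments of separable instances can be
counted efficiently.

\end{document}
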